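# A short convergence proof for asynchronous broadcast-based decentralized learning

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We revisit the decentralized learning algorithm of Zhao, Song, Ye and Gu, in which sensors broadcast at random times over unreliable links and each receiver takes a proximal step with its own step size. Their main theorem states that all nodes converge almost surely to one minimiser of the total objective. The original proof treats consensus and optimality separately and relies on three imported lemmas. We obtain both conclusions, under the same assumptions, from a single supermartingale. The argument uses no matrices, eigenvalues or almost sure asymptotics of the step sizes. The only result quoted is Doob's martingale convergence theorem.

**KEYWORDS** Asynchronous algorithm; broadcast gossip; decentralized learning; proximal method; supermartingale

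## 1. Introduction

Learning in a sensor network requires the nodes to agree on a model although each sees only its own data. Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected network with nodes $\mathcal V=\{1,\dots,m\}$, $m\ge2$, and let node $i$ hold a function $F_i:\mathbb R^n\to\mathbb R$. Using only messages between neighbours, the nodes must solve

$$
\min_{x\in\mathbb R^n}\Big\{F(x):=\sum_{i=1}^mF_i(x)\Big\}.\tag{1}
$$

Zhao, Song, Ye and Gu [1] proposed an asynchronous proximal method for (1). They showed that the nodes reach consensus [1, Theorem 3.4] and converge to a common optimal point [1, Theorem 3.5]. This paper gives a short, self-contained proof of both theorems.

### 1.1. Related work

Broadcast gossip was studied by Aysal et al. [2] as a consensus protocol. Nedić [3] combined it with gradient steps whose lengths are the reciprocals of the local update counts. The analysis in [1] follows hers and has three inputs: an eigenvalue bound for the random mixing matrices, bounds on the step sizes for all sufficiently large iteration numbers, and the Robbins–Siegmund lemma [4]. The last of these is applied twice for consensus and once more for optimality.

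Lee and Nedić [5] treat pairwise gossip with the same step sizes, also using a spectral bound and a separate disagreement lemma. Morral, Bianchi and Fort [6] and Aghajan and Touri [7] allow much more general random networks. They too estimate the disagreement first, and their step sizes are deterministic.

### 1.2. Motivation and contribution

We make two changes to the argument of [1,3].

The first concerns averaging. The earlier optimality proof uses only that averaging does not increase the expected sum of squared distances to a minimiser. In fact, the sum decreases by at least a fixed multiple of the squared diameter of the estimates. This decrease absorbs the error caused by disagreement, and what is left over proves consensus. The eigenvalue bound and the whole separate consensus analysis [1, Appendix 1] become unnecessary.

The second concerns the step sizes. We compare the *conditional mean* of a step with $1/k$ in $L^1$. A binomial identity does this in one calculation, valid from the first iteration. Since the iterates trivially grow at most logarithmically, the total error is integrable, and Doob's theorem applies directly.

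The individual devices have precedents. The exact decrease of a quadratic function under random averaging appears in Touri and Nedić [8]. Wu, Yin and Dai [9, (13)–(18)] absorb disagreement into such a decrease by Young's inequality, in a mean-square analysis of a synchronous method with strongly convex objectives and deterministic steps. The binomial identity is the one behind the classical formula for $\mathbb E[1/(1+X)]$ with $X$ binomial [10]. The proximal inequality is standard (see Bertsekas [11]), and the compensated supermartingale is the idea underlying [4]. The final step is Opial's argument [12], with the countable dense set used in its stochastic versions [13]. Our contribution is to combine these into a proof that needs none of the three lemmas of [1].

### 1.3. Notations and assumptions

**Notation:** The norm is Euclidean. The estimate of node $i$ after $k$ broadcasts is $x_k^i$, and

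$$
\bar x_k=\frac1m\sum_{i=1}^m x_k^i,\qquad D_k=\max_{i,j}\|x_k^i-x_k^j\|.
$$

The solution set of (1) is $X^*$ and the optimal value is $F^*$.

The model is that of [1, Sections 1.3 and 2.1]. Nodes broadcast at the ticks of independent Poisson clocks of rate one. Thus the successive senders $i_1,i_2,\dots$ are independent and uniform on $\mathcal V$. The set of neighbours that receive the $k$-th broadcast is $J_k$.

**Assumption 1:** *The graph $\mathcal G$ is connected. A transmission over the edge $\{i,j\}$ succeeds with probability $p_{ij}=p_{ji}>0$, independently of the clocks and of other transmissions.*

**Assumption 2:** *Each $F_i$ is convex and differentiable, and $X^*\neq\emptyset$.*

**Assumption 3:** *There is $G>0$ such that $\|\nabla F_i(x)\|\le G$ for all $i$ and $x$. In particular, each $F_i$ is $G$-Lipschitz.*

Put $p_{ij}=0$ when $\{i,j\}$ is not an edge, and let $p_*$ be the smallest $p_{ij}$ over the edges. The pairs $(i_k,J_k)$ are independent and identically distributed, with

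$$
\mathbb P(i_k=j,\ i\in J_k)=\frac{p_{ij}}m,\qquad
\delta_i:=\mathbb P(i\in J_k)=\frac1m\sum_{j}p_{ij}>0.\tag{2}
$$

Let $\Omega_k$ be the $\sigma$-algebra generated by the first $k$ pairs. The initial points are arbitrary and fixed, so each iterate takes finitely many values and is integrable. Random initial points independent of the clocks and links are covered by conditioning on them.

## 2. Algorithm design

### 2.1. The algorithm

Fix $\theta\in(0,1)$. Let $\Gamma_k(i)=\#\{t\le k:i\in J_t\}$ count the updates of node $i$. In the algorithm of [1], each receiver $i\in J_k$ computes

$$
\begin{aligned}
y_k^i&=\theta x_{k-1}^{i_k}+(1-\theta)x_{k-1}^i,\qquad \alpha_{i,k}=\frac1{\Gamma_k(i)},\\
x_k^i&=\arg\min_{x\in\mathbb R^n}\Big\{\frac1{2\alpha_{i,k}}\|x-y_k^i\|^2+F_i(x)\Big\}.
\end{aligned}\tag{3}
$$

The other nodes keep their estimates. For $i\notin J_k$ we set $x_k^i=y_k^i=x_{k-1}^i$ and $\alpha_{i,k}=0$.

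### 2.2. Algorithm interpretation

With this convention, the optimality condition in (3) gives, for every node,

$$
y_k^i=x_k^i+\alpha_{i,k}\nabla F_i(x_k^i),\qquad\text{hence}\qquad\|x_k^i-y_k^i\|\le G\alpha_{i,k}.\tag{4}
$$

Whatever the order of the broadcasts, the nonzero step sizes of a node are $1,\frac12,\frac13,\dots$ in turn. On every sample path, therefore,

$$
\sum_{k=1}^\infty\alpha_{i,k}^2\le2,\qquad\sum_{t=1}^k\alpha_{i,t}\le1+\ln k.\tag{5}
$$

Both $y_k^i$ and $\bar x_{k-1}$ lie in the convex hull of $x_{k-1}^1,\dots,x_{k-1}^m$. This has two consequences. First,

$$
\|y_k^i-\bar x_{k-1}\|\le D_{k-1}.\tag{6}
$$

Second, by (4), the largest distance from an estimate to a fixed point $z$ grows by at most $G\sum_i\alpha_{i,k}$ in iteration $k$. Hence (5) gives the deterministic bound

$$
\|\bar x_{k-1}-z\|\le B_k:=\max_i\|x_0^i-z\|+mG(1+\ln k).\tag{7}
$$

## 3. Convergence analysis

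We record one estimate each for the proximal step, the broadcast and the step size. Throughout, Assumptions 1–3 hold, $k\ge1$, and $z\in\mathbb R^n$ is fixed. Write

$$
V_k(z)=\sum_{i=1}^m\|x_k^i-z\|^2.
$$

**Lemma 3.1:** *For every node $i$,*

$$
\|x_k^i-z\|^2\le\|y_k^i-z\|^2-2\alpha_{i,k}\big(F_i(\bar x_{k-1})-F_i(z)\big)+2G\alpha_{i,k}D_{k-1}+2G^2\alpha_{i,k}^2.
$$

***Proof:*** By (4) and convexity,

$$
\|y_k^i-z\|^2-\|x_k^i-z\|^2\ge2\alpha_{i,k}\langle\nabla F_i(x_k^i),x_k^i-z\rangle\ge2\alpha_{i,k}\big(F_i(x_k^i)-F_i(z)\big).
$$

By (4), (6) and the Lipschitz property, $F_i(x_k^i)\ge F_i(\bar x_{k-1})-G(D_{k-1}+G\alpha_{i,k})$. Substituting gives the claim. □

**Lemma 3.2:** *With $c=\theta(1-\theta)p_*/m^3$,*

$$
\mathbb E\Big[\sum_i\|y_k^i-z\|^2\,\Big|\,\Omega_{k-1}\Big]\le V_{k-1}(z)-2cD_{k-1}^2.
$$

***Proof:*** Put $v_i=\|x_{k-1}^i-z\|^2$ and $d_{ij}=\|x_{k-1}^i-x_{k-1}^j\|$. If node $i$ receives nothing, then $\|y_k^i-z\|^2=v_i$. If it receives from $j$, expanding the square gives

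$$
\|y_k^i-z\|^2=v_i+\theta(v_j-v_i)-\theta(1-\theta)d_{ij}^2.
$$

By (2), the conditional expectation in the lemma equals

$$
V_{k-1}(z)+\frac\theta m\sum_{i,j}p_{ij}(v_j-v_i)-\frac{\theta(1-\theta)}m\sum_{i,j}p_{ij}d_{ij}^2.
$$

The first sum vanishes because $p_{ij}=p_{ji}$. Two nodes whose estimates are $D_{k-1}$ apart are joined by a path of fewer than $m$ edges, so some edge has $d_{ij}\ge D_{k-1}/m$. That edge occurs twice in the second sum, which is therefore at least $2p_*D_{k-1}^2/m^2$. □

**Lemma 3.3:** *The mean step $a_{i,k}:=\mathbb E[\alpha_{i,k}\mid\Omega_{k-1}]$ satisfies*

$$
\mathbb E\Big|a_{i,k}-\frac1k\Big|\le\delta_i^{-1/2}k^{-3/2}.
$$

***Proof:*** Write $\delta=\delta_i$. The event $i\in J_k$ is independent of $\Omega_{k-1}$, so $a_{i,k}=\delta/(1+\Gamma_{k-1}(i))$. The count $\Gamma_k(i)$ has the binomial law $b_k(r)=\binom kr\delta^r(1-\delta)^{k-r}$, with mean $k\delta$ and variance at most $k\delta$. Since $\frac\delta r\,b_{k-1}(r-1)=\frac1k\,b_k(r)$ for $1\le r\le k$,

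$$
\mathbb E\Big|a_{i,k}-\frac1k\Big|
=\sum_{r=1}^kb_{k-1}(r-1)\,\frac\delta r\,\Big|1-\frac r{k\delta}\Big|
=\frac1{k^2\delta}\sum_{r=1}^kb_k(r)\,|r-k\delta|
\le\frac{\sqrt{k\delta}}{k^2\delta}.
$$

The last step is the Cauchy–Schwarz inequality. □

The next two theorems contain the results with the same numbers in [1]. Appendix 1 constructs the supermartingale and deduces the first. Appendix 2 deduces the second from the same supermartingale.

**Theorem 3.4:** *Under Assumptions 1–3, the iterates of (3) satisfy $\sum_kD_k^2<\infty$ almost surely. In particular, for every $i\in\mathcal V$,*

$$
\sum_{k=1}^\infty\frac1k\|x_{k-1}^i-\bar x_{k-1}\|<\infty\quad\text{and}\quad\lim_{k\to\infty}\|x_k^i-\bar x_k\|=0\quad\text{almost surely.}\tag{8}
$$

**Theorem 3.5:** *Under Assumptions 1–3, there is a random point $\hat x\in X^*$ such that, almost surely, the iterates of (3) satisfy $x_k^i\to\hat x$ for every $i\in\mathcal V$.*

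As in [1], the set $X^*$ may be unbounded, and the gradients need not be Lipschitz continuous.

**Remark 1:** Differentiability can be dropped. If $F_i$ is convex and $G$-Lipschitz, then (4) holds with a subgradient at $x_k^i$, and nothing else changes.

**Remark 2:** The proof also covers the unconstrained gradient update $x_k^i=y_k^i-\alpha_{i,k}\nabla F_i(y_k^i)$ of [3]. The bound in (4) still holds, and expanding the square gives

$$
\|x_k^i-z\|^2\le\|y_k^i-z\|^2-2\alpha_{i,k}\big(F_i(y_k^i)-F_i(z)\big)+G^2\alpha_{i,k}^2.
$$

Together with (6), this yields Lemma 3.1. The form of the local step is used nowhere else.

## 4. Conclusion

Consensus and optimality for the algorithm of [1] both follow from the evolution of the sum of squared distances to a minimiser. Up to an error with integrable total, this sum decreases in conditional mean by a multiple of the squared disagreement plus $2/k$ times the optimality gap. Doob's theorem and a compactness argument then give convergence of all nodes to one optimal point.

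## Appendix 1. Proof of Theorem 3.4

We use Doob's convergence theorem [14, Section 4.2]: *a supermartingale $(M_k)$ with $\sup_k\mathbb E[\max(-M_k,0)]<\infty$ converges almost surely to a finite limit.*

***Proof:*** Fix $z\in X^*$ and write $V_k=V_k(z)$. In Lemma 3.1, use

$$
2G\alpha_{i,k}D_{k-1}\le\frac cmD_{k-1}^2+\frac{mG^2}c\alpha_{i,k}^2
$$

and sum over $i$. With $C=G^2(2+m/c)$, taking conditional expectations and applying Lemma 3.2 gives

$$
\mathbb E\Big[V_k-C\sum_i\alpha_{i,k}^2\,\Big|\,\Omega_{k-1}\Big]\le V_{k-1}-cD_{k-1}^2-2\sum_ia_{i,k}\big(F_i(\bar x_{k-1})-F_i(z)\big).\tag{A1}
$$

By (7), $|F_i(\bar x_{k-1})-F_i(z)|\le GB_k$. Replacing each $a_{i,k}$ in (A1) by $1/k$ therefore yields

$$
\mathbb E[V_k+u_k-e_k\mid\Omega_{k-1}]\le V_{k-1},\tag{A2}
$$

where

$$
u_k=cD_{k-1}^2+\frac2k\big(F(\bar x_{k-1})-F^*\big),\qquad
e_k=\sum_i\Big(C\alpha_{i,k}^2+2GB_k\Big|a_{i,k}-\frac1k\Big|\Big).
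$$

Both $u_k$ and $e_k$ are nonnegative and $\Omega_k$-measurable. By (5), Lemma 3.3 and $B_k=O(1+\ln k)$, the total error $S=\sum_{k\ge1}e_k$ satisfies

$$
\mathbb E S\le2mC+2G\sum_i\delta_i^{-1/2}\sum_{k\ge1}B_kk^{-3/2}<\infty.
$$

By (A2), the process

$$
M_k=V_k+\sum_{t=1}^k(u_t-e_t)
$$

is a supermartingale, and $M_k\ge-S$. Doob's theorem shows that $M_k$ has a finite limit almost surely. Since $S<\infty$ almost surely, so does $V_k+\sum_{t\le k}u_t$. As $V_k\ge0$, the nondecreasing sums $\sum_{t\le k}u_t$ are then bounded. Thus, almost surely,

$$
\sum_{k=1}^\infty u_k<\infty\qquad\text{and}\qquad V_k(z)\text{ has a finite limit}.\tag{A3}
$$

In particular, $\sum_kD_k^2<\infty$. Both claims in (8) follow, because $\|x_k^i-\bar x_k\|\le D_k$ and $2D_{k-1}/k\le D_{k-1}^2+k^{-2}$. □

## Appendix 2. Proof of Theorem 3.5

***Proof:*** Let $Z$ be a countable dense subset of $X^*$. Almost surely, (A3) holds for all $z\in Z$ at once. Fix such a sample path, and note that $D_k\to0$ on it.

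Each $\|x_k^i-z\|$ is within $D_k$ of $\|\bar x_k-z\|$, and hence so is their quadratic mean $\sqrt{V_k(z)/m}$. It follows that $\|\bar x_k-z\|$ has a finite limit for every $z\in Z$. In particular, $(\bar x_k)$ is bounded.

Since $\sum_ku_k<\infty$ and $\sum_k1/k=\infty$, we have $\liminf_kF(\bar x_k)=F^*$. By boundedness and the continuity of $F$, some subsequence of $(\bar x_k)$ converges to a point $\hat x\in X^*$. Evaluating the limit along this subsequence gives $\lim_k\|\bar x_k-z\|=\|\hat x-z\|$ for every $z\in Z$. Therefore

$$
\limsup_{k\to\infty}\|\bar x_k-\hat x\|\le2\inf_{z\in Z}\|\hat x-z\|=0.
$$

Finally, $\|x_k^i-\hat x\|\le D_k+\|\bar x_k-\hat x\|\to0$ for every node $i$. The point $\hat x$ is measurable because it is the almost sure limit of $\bar x_k$. □
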